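\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\eps{\varepsilon}
\def\fin{\hfill$\Box$}

\title{Minimax signal detection under stationary noise:\\ sharp integral tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study signal detection in the sequence model when the noise is a fixed, strictly stationary sequence with known law and finite fourth moment. Marteau and Sapatinas proved that detection is as slow as estimation if the worst noise is chosen anew at each noise level. For well-posed and mildly ill-posed problems over ordinary-smooth or super-smooth ellipsoids, we determine how far their rate improves under stationarity. The squared noise level gets multiplied by a vanishing factor which is always square integrable on a logarithmic scale of bandwidths. This factor is integrable if the noise is Gaussian or, allowing randomized tests, strongly mixing with no prescribed rate. All three statements are sharp: each monotone factor of logarithmic type that passes the relevant integral test gives the exact rate for some noise in the class. In the general case, the example is an ergodic martingale difference sequence built from a branching cascade. Finally, for ordinary-smooth signals and non-deterministic stationary Gaussian noise, the classical rate holds if and only if the spectral density is square integrable.
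\end{abstract}

\section{Introduction}

Our observations come from the sequence model (SM)
\begin{equation}\label{SM}
y_k=b_k\theta_k+\eps\,\xi_k,\qquad k\in\mathbb N=\{1,2,\dots\}.
\end{equation}
The signal $\theta\in l^2(\mathbb N)$ is unknown. The positive non-increasing sequence $b$ and the noise level $\eps>0$ are given. For a fixed $\mathcal C>3$, the noise lies in the class of Marteau and Sapatinas \cite{MS},
$$
\Xi=\{\xi:\ \E[\xi_k]=0,\ \E[\xi_k^2]=1,\ \E[\xi_k^4]\le\mathcal C\ \text{ for all }k\}.
$$
We work with three subclasses, all standard in time series analysis.
\begin{itemize}
\item $\Xi_S$ consists of the strictly stationary $\xi\in\Xi$. We extend these sequences to $k\in\mathbb Z$.
\item $\Xi_M$ consists of the strongly mixing $\xi\in\Xi_S$, i.e., those for which
$$
\chi(n):=\sup\{|\Pr(A\cap B)-\Pr(A)\Pr(B)|:\ A\in\sigma(\xi_k,k\le0),\ B\in\sigma(\xi_k,k\ge n)\}
$$
tends to zero, however slowly.
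\item $\Xi_G$ consists of the Gaussian $\xi\in\Xi_S$, with no condition on the correlations.
\end{itemize}

For independent Gaussian noise, minimax detection is well understood; see, e.g., \cite{Baraud,ISS,IS,LLM}. If $b_k$ is of order $k^{-t}$ and the signal has Sobolev smoothness $s$, the squared separation rate is $\eps^{8s/(4s+4t+1)}$. It is proved in \cite{MS} that, over the whole of $\Xi$, this deteriorates to the estimation rate $\eps^{4s/(2s+2t+1)}$. The classical rate is recovered there for pairwise Gaussian noise whose correlations decay polynomially with an exponent above $1/2$.

Later work on dependent noise has mostly concerned a Gaussian vector with covariance matrix $\Sigma$. Without sparsity, the squared radius is then of the order of the Frobenius norm $\|\Sigma\|_F$; see \cite{KG,LGS}, and \cite{WYT} for partly unknown $\Sigma$. Sparse signals in stationary Gaussian noise are treated in \cite{HJ}. For $D$ coordinates of a stationary noise, $\|\Sigma\|_F$ can be of order $D$, so these bounds do not improve on \cite{MS} in general.

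The least favourable noise of \cite{MS} is correlated on an initial block whose length depends on $\eps$. We ask how close a \emph{single stationary} noise can stay to the estimation rate as $\eps\to0$. The ergodic theorem has no rate of convergence \cite{Krengel}, which suggests that it can stay arbitrarily close. This turns out to be false. In the setting above, write the squared minimax radius for a given noise, with randomized tests allowed, as $(\eps^2\omega)^{2s/(2s+2t+1)}$. We prove that $\omega\to0$ and that
$$
\int_0^1\omega^2\,\frac{d\eps}{\eps}<\infty\quad\text{if }\xi\in\Xi_S,
\qquad\qquad
\int_0^1\omega\,\frac{d\eps}{\eps}<\infty\quad\text{if }\xi\in\Xi_M\cup\Xi_G.
$$
We then construct noises showing that none of these statements can be improved. For instance, $\omega$ can have the exact order $(\ln\eps^{-1})^{-u}$ in $\Xi_S$ if and only if $u>1/2$, and in $\Xi_M$ or $\Xi_G$ if and only if $u>1$. The example in $\Xi_S$ is uncorrelated and has exponential tails, so neither correlation decay nor higher moments help by themselves. For non-deterministic noise in $\Xi_G$, we also replace the sufficient condition of \cite{MS} for the classical rate by a necessary and sufficient one.

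As for notation, $c\lesssim d$ stands for an inequality up to a constant that does not depend on $\eps$ or on running indices, and $c\sim d$ means $c\lesssim d\lesssim c$. We write $\|x\|$ for the $l^2$ norm and $\|x\|_D^2=\sum_{k=1}^Dx_k^2$. For $\xi\in\Xi_S$, we set $\rho_h=\E[\xi_0\xi_h]$. The spectral measure $\mu$ lives on the unit circle, has singular part $\mu_s$, and its absolutely continuous part has density $f$. Densities, and integrals with no indicated measure, refer to normalized Lebesgue measure on the circle.

\section{Minimax Signal Detection}

Let $a$ be a positive non-decreasing sequence tending to infinity. We test
$$
H_0:\theta=0\qquad\text{against}\qquad H_1:\theta\in\Theta_a(r)=\Big\{\theta:\ \sum_k a_k^2\theta_k^2\le1,\ \|\theta\|\ge r\Big\}.
$$
A test $\Psi\in\{0,1\}$ is a measurable function of the whole sequence $y$ and of an auxiliary independent random element. Only Proposition \ref{p:mix} uses this randomization, and all lower bounds allow it. Fix $\alpha,\beta\in\,]0,1[$ with $\alpha+\beta<1$. A test has level $\alpha$ if $\Pr_{0,\xi}(\Psi=1)\le\alpha$.

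\begin{definition}
The minimax separation radius $\tilde r_\eps(\xi)$ is the infimum of those $r>0$ for which some $\alpha$-level test satisfies $\Pr_{\theta,\xi}(\Psi=0)\le\beta$ for all $\theta\in\Theta_a(r)$.
\end{definition}

Note that $\tilde r_\eps(\xi)\le1/a_1$, since larger radii give an empty alternative. The test may use the law of $\xi$. Our lower bounds therefore also apply when that law is unknown.

It is convenient to rescale the SM (\ref{SM}) as
$$
z=y/\eps=x+\xi,\qquad x_k=b_k\theta_k/\eps .
$$
In this form one sees that $\tilde r_\eps(\xi)/\eps$ is monotone in $\eps$, so the radius is a measurable function of $\eps$. Let $\mathcal D=\{2^j:j\ge0\}$.

\begin{definition}
A function $V:\mathcal D\to[0,\infty[$ is a variance term for $\xi$ if, for each $D\in\mathcal D$, some $\alpha$-level test has type II error probability at most $\beta$ at every $x\in l^2(\mathbb N)$ such that
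\begin{equation}\label{cone}
\|x\|_D^2>V(D)\qquad\text{and}\qquad\|x\|^2\le\tfrac43\|x\|_D^2 .
\end{equation}
\end{definition}

Every variance term gives the bound
\begin{equation}\label{up}
\tilde r_\eps^2(\xi)\le\inf_{D\in\mathcal D}\max\big\{4a_D^{-2},\ \tfrac43\eps^2b_D^{-2}V(D)\big\}.
\end{equation}
Indeed, if $\theta$ lies in the ellipsoid and $\|\theta\|^2$ exceeds the maximum, then $\sum_{k>D}\theta_k^2\le a_D^{-2}<\|\theta\|^2/4$. Both parts of (\ref{cone}) follow because $b$ is non-increasing. The rates of \cite{MS} correspond to $V(D)\sim D$, and the classical ones to $V(D)\sim\sqrt D$.

\section{Control of the Upper and Lower Bounds}

\subsection{Three tests and control of the upper bound}

The spectral cut-off test of \cite{MS} compares the energy of the first $D$ observations with its expectation. Our first test compares it with the energy of the next $D$ observations. A second statistic catches the signals for which the cross term is large. Restrict all sequences to $\{1,\dots,2D\}$, let $\Sigma$ be the covariance matrix of $\xi$ there, and set $J=\mathrm{diag}(I_D,-I_D)$. With
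$$
\sigma_D^2=\E\big[(\xi'J\xi)^2+\xi'J\Sigma J\xi\big],\qquad K^{-2}=\min(\alpha,\beta/2),
$$
we reject $H_0$ when
\begin{equation}\label{test1}
z'Jz>K\sigma_D\qquad\text{or}\qquad z'J\Sigma Jz>K^2\sigma_D^2 .
\end{equation}

\begin{proposition}\label{p:stat}
Let $\xi\in\Xi_S$. The test (\ref{test1}) yields the variance term $V(D)=9K^2\sigma_D$, and
$$\sum_{D\in\mathcal D}(\sigma_D/D)^2\le4\mathcal C.$$
\end{proposition}

The proof is given in Section \ref{s:stat}. The summability is an elementary case of the square function inequalities of ergodic theory \cite{JOR}. Under strong mixing, a symmetrized energy test lowers the exponent from $2$ to $1$.

\begin{proposition}\label{p:mix}
Every $\xi\in\Xi_M$ has a variance term with $\sum_{D\in\mathcal D}V(D)/D<\infty$.
\end{proposition}

The proof is given in Section \ref{s:mix}. For Gaussian noise, we first filter out $\mu_s$ and the highest peaks of $f$. The height at which peaks are cut is
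$$
\lambda_D=\min\Big\{\lambda\ge1:\ L(\lambda)\le\frac1{8D}\Big\},\qquad\text{where}\quad L(\lambda)=\int\ln\Big(1+\frac{f^2}{\lambda^2}\Big).
$$
Since $\ln(1+u^2)\le u$ for $u\ge0$, the function $L$ is finite and continuous, and it tends to zero.

\begin{proposition}\label{p:gauss}
Let $\xi\in\Xi_G$. Then $V(D)=C\lambda_D$ is a variance term, where $C$ depends only on $\alpha$ and $\beta$. Moreover, $\sum_{D\in\mathcal D}\lambda_D/D\le2+16\pi$.
\end{proposition}

The proof is given in Section \ref{s:gauss}.

\subsection{Three noises and control of the lower bound}

We begin with a bound valid for all stationary Gaussian noises. Let $R_D$ be the conditional covariance matrix of $(\xi_1,\dots,\xi_D)$ given $(\xi_k)_{k>D}$.

\begin{proposition}\label{p:glow}
There is $c>0$, depending only on $\alpha$ and $\beta$, such that for all $\xi\in\Xi_G$, $\eps>0$ and $D\in\mathbb N$,
$$
\tilde r_\eps^2(\xi)\ge\min\big\{c\,\eps^2b_D^{-2}\|R_D\|_F,\ a_{2D}^{-2}\big\}.
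$$
\end{proposition}

The proof, given in Section \ref{s:glow}, applies the usual random sign prior \cite{Baraud,LLM} after conditioning.

From now on, $(\Xi_\star,p)$ denotes any one of the pairs
\begin{equation}\label{pairs}
(\Xi_S,2),\qquad(\Xi_M,1),\qquad(\Xi_G,1).
\end{equation}
Our main construction is a converse to Propositions \ref{p:stat}--\ref{p:gauss}.

\begin{proposition}\label{p:ex}
Let $m_j\in\,]0,1]$, $j\ge0$, satisfy
\begin{equation}\label{slow}
\sum_jm_j^p<\infty\qquad\text{and}\qquad m_i\lesssim2^{|i-j|/4}m_j\quad\text{for all }i,j.
\end{equation}
There exist $\xi\in\Xi_\star$, depending only on $(m_j)$ and $\mathcal C$, and $c>0$ with the following properties.
\begin{itemize}
\item[(a)] The noise $\xi$ has a variance term with $V(2^j)\lesssim2^jm_j$.
\item[(b)] For all large $j$, with $D=2^j$,
$$
\tilde r_\eps^2(\xi)\ge c\,\eps^2b_D^{-2}Dm_j\qquad\text{whenever}\qquad\eps^2b_{4D}^{-2}Dm_j\le c\,a_{4D}^{-2}.
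$$
\end{itemize}
For the pair $(\Xi_S,2)$, $\xi$ can be taken to be an ergodic martingale difference sequence with $\E[e^{\pm\sqrt2\,\xi_k}]\le e^2$.
\end{proposition}

The proof is given in Section \ref{s:ex}.

\medskip\noindent\textbf{Remarks:}
\begin{itemize}
\item The second condition in (\ref{slow}) does not restrict the size of the sequence. Any non-zero, non-negative $l^p$ sequence $(m_j)$ is dominated by $\sum_i2^{-|i-j|/4}m_i$, which lies in $l^p$ and satisfies that condition.
\item For $p=1$ we add independent layers, one for each scale, with variances of order $m_j$. This is impossible when $\sum_jm_j=\infty$. For $p=2$ we therefore let the conditional variance of the noise evolve across scales as a critical branching process. The hidden signal is generated by a small amount of extra mass inserted at scale $2^j$.
\end{itemize}

\section{Minimax Separation Radius}

Assume that $b_k\sim k^{-t}$ with $t\ge0$. Let $s>0$ and $\kappa=2s+2t+1$. We index the noise level by the order $N\ge1$ of the optimal bandwidth in \cite{MS}, and define $\omega_\xi(N)$ as follows.
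\begin{itemize}
\item Ordinary-smooth case, $a_k\sim k^s$: \ $N=\eps^{-2/\kappa}$ and $\tilde r_\eps^2(\xi)=\big(\eps^2\omega_\xi(N)\big)^{2s/\kappa}$.
\item Super-smooth case, $a_k\sim e^{sk}$: \ $N=\ln\eps^{-1}$ and $\tilde r_\eps^2(\xi)=\eps^2\omega_\xi(N)\,N^{2t+1}$.
\end{itemize}
In both cases, the rate of \cite{MS} corresponds to $\omega_\xi\sim1$. We say that $w:[1,\infty[\,\to\,]0,1]$ is of \emph{logarithmic type} if it is non-increasing and $w(N)\lesssim w(N^2)$.

\begin{thm}\label{t:main}
Consider either of these two cases, and let $(\Xi_\star,p)$ be one of the pairs (\ref{pairs}).
\begin{itemize}
\item[(i)] For every $\xi\in\Xi_\star$,
$$
\lim_{N\to\infty}\omega_\xi(N)=0\qquad\text{and}\qquad\int_1^\infty\omega_\xi(N)^p\,\frac{dN}N<\infty .
$$
For $\Xi_S$ and $\Xi_G$, the integral is bounded uniformly over the class.
\item[(ii)] Let $w$ be of logarithmic type. There exists $\xi\in\Xi_\star$ with $\omega_\xi(N)\sim w(N)$ for all large $N$ if and only if
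$$\int_1^\infty w(N)^p\,\frac{dN}N<\infty.$$
\end{itemize}
\end{thm}

The proof is given in Section \ref{s:main}. Table \ref{tab} displays the case $w(N)=(1+\ln N)^{-u}$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
 & ordinary-smooth & super-smooth\\
\textbf{Rate} $(\tilde r_\eps^2)$ & $[\eps^2(\ln\eps^{-1})^{-u}]^{2s/(2s+2t+1)}$ & $\eps^2(\ln\eps^{-1})^{2t+1}(\ln\ln\eps^{-1})^{-u}$\\
\hline
stationary, $\Xi_S$ & $u>1/2$ & $u>1/2$\\
\hline
strongly mixing, $\Xi_M$ & $u>1$ & $u>1$\\
\hline
Gaussian, $\Xi_G$ & $u>1$ & $u>1$\\
\hline
\end{tabular}
\caption{\textit{The exact range of $u$ for which some noise in the class has the displayed minimax separation rate, when $b_k\sim k^{-t}$.}}
\label{tab}
\end{table}

\noindent\textbf{Remark:} Knowing the law of the noise gives no gain without stationarity. Let $\xi$ be constant on $\{1\}$ and on each block $]2^j,2^{j+1}]$, with independent standard Gaussian values. Adding a small constant on one block barely changes its law. The reduction at the start of Section \ref{s:ex} then gives property (b) with $m_j=1$, and hence $\omega_\xi\gtrsim1$ for large $N$.

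\medskip\noindent\textbf{Remark:} At a given $\eps$, the gain is not uniform in $\xi$. A moving average of $D$ independent Gaussian variables, with equal weights, has $\|R_D\|_F\ge D/3$ (see Section \ref{s:exG}). By Proposition \ref{p:glow}, it attains the rate of \cite{MS} when $N\sim D$. Theorem \ref{t:main} limits the set of noise levels at which one and the same stationary noise can be this unfavourable.

\medskip\noindent\textbf{Remark:} For ergodic noise, the bound with $p=2$ is achieved without knowing the law. The test (\ref{test1}) and the best bandwidth in (\ref{up}) involve the noise only through $\E[\xi_0\xi_h]$ and $\E[\xi_0^2\xi_h^2]$. Since $x_k\to0$, the ergodic theorem recovers these numbers almost surely, under every $\theta$, from the averages of $z_kz_{k+h}$ and $z_k^2z_{k+h}^2$.

\section{A Necessary and Sufficient Condition for the Classical Separation Rate}

Recall that $\xi\in\Xi_G$ is \emph{non-deterministic} if $\xi_0$ is not a function of $(\xi_k)_{k>0}$. By the Kolmogorov--Szeg\H{o} formula, this is equivalent to $\int\ln f>-\infty$.

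\begin{thm}\label{t:cl}
Let $a_k\sim k^s$ and $b_k\sim k^{-t}$, with $s>0$ and $t\ge0$. Let $\xi\in\Xi_G$ be non-deterministic. As $\eps\to0$,
$$
\tilde r_\eps^2(\xi)\sim\eps^{8s/(4s+4t+1)}\quad\text{if }\int f^2<\infty,
\qquad\quad
\frac{\tilde r_\eps^2(\xi)}{\eps^{8s/(4s+4t+1)}}\to\infty\quad\text{if }\int f^2=\infty.
$$
Every $\xi\in\Xi_G\cap\Xi_M$ is non-deterministic and falls under the first case.
\end{thm}

The proof is given in Section \ref{s:cl}. Thus Gaussianity and strong mixing each guarantee only a logarithmic gain, whereas together they restore the classical rate.

\medskip\noindent\textbf{Remarks:}
\begin{itemize}
\item The exponent $1/2$ in Assumption $\mathcal H_{\mathcal D}$ of \cite{MS} cannot be reached. The sequence $\rho_h=(1+|h|)^{-1/2}$ is convex for $h\ge0$ and tends to zero. It is therefore a covariance sequence whose density is a mixture of Fej\'er kernels, with $f\ge\rho_0-2\rho_1+\rho_2>0$. As $\int f^2=\sum_h\rho_h^2=\infty$, the classical rate is lost.
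\item Correlation decay is nevertheless not necessary. With independent standard Gaussian $\eta,\eta_k$, the noise $\xi_k=(\eta+\eta_k)/\sqrt2$ has $f=1/2$, and so has the classical rate. The same common factor, confined to the first $D$ coordinates, is least favourable in \cite{MS}.
\end{itemize}

\section{Concluding Remarks}

For well-posed and mildly ill-posed problems over the two families of ellipsoids considered, no fixed stationary noise in $\Xi$ makes detection as slow as classical estimation. The smallest possible improvement is described by an integral test, with exponent $2$ in general and exponent $1$ for Gaussian or strongly mixing noise. We have not obtained a formula for the radius of every individual noise. In particular, we do not claim that Propositions \ref{p:gauss} and \ref{p:glow} match for all spectral measures. Deterministic Gaussian noise is outside the scope of Theorem \ref{t:cl}, and adaptation to unknown smoothness is not addressed.

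\section{Appendix}

\subsection{Proof of Proposition \ref{p:stat}}\label{s:stat}

Write $|v|_*=(v'J\Sigma Jv)^{1/2}$, which is a seminorm. By the Markov inequality, the event
$$\Omega=\{(\xi'J\xi)^2+|\xi|_*^2\le K^2\sigma_D^2\}$$
has probability at least $1-K^{-2}$, also when $\sigma_D=0$. Hence the test has level $\alpha$.

Let $x$ satisfy (\ref{cone}). If $|x|_*>2K\sigma_D$, then $|z|_*>K\sigma_D$ on $\Omega$, and the test rejects. Otherwise, $\E[(x'J\xi)^2]=|x|_*^2\le4K^2\sigma_D^2$, so $|x'J\xi|\le2K^2\sigma_D$ with probability at least $1-K^{-2}$. Also, (\ref{cone}) gives $x'Jx\ge\frac23\|x\|_D^2>6K^2\sigma_D$. With probability at least $1-2K^{-2}\ge1-\beta$, we thus have
$$
z'Jz>6K^2\sigma_D-4K^2\sigma_D-K\sigma_D\ge K\sigma_D .
$$

For the sum, let $\varphi_h=\Cov(\xi_0^2,\xi_h^2)+\rho_h^2$. This sequence is positive semi-definite, so $\Gamma_D:=D^{-2}\sum_{k,l=1}^D\varphi_{k-l}\ge0$. Moreover $\Gamma_1=\E[\xi_0^4]\le\mathcal C$. Splitting $\{1,\dots,2D\}$ into its two halves,
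$$
\sigma_D^2=\sum_{k,l=1}^{2D}J_{kk}J_{ll}\,\varphi_{k-l}=4D^2(\Gamma_D-\Gamma_{2D}).
$$
After division by $D^2$, the sum over $\mathcal D$ telescopes. \fin

\subsection{Proof of Proposition \ref{p:mix}}\label{s:mix}

Let $\delta=\min(\alpha,\beta/3)$. Generate three independent copies $\xi^{(1)},\xi^{(2)},\xi^{(3)}$ of the noise, and set
$$
\zeta=\xi-\xi^{(1)},\qquad Z_k=\zeta_k^2-(\xi_k^{(2)}-\xi_k^{(3)})^2,\qquad S_D=\sum_{k=1}^DZ_k .
$$
The laws of the sequences $\zeta$ and $Z$ are symmetric, and $\E|Z_k|\le4$. Strong mixing coefficients are subadditive over independent sequences \cite[Theorem 5.1]{Bradley}, so those of $\zeta$ and $Z$ are at most $4\chi(n)$. Fix $g\in\mathcal D$ with $4\chi(g)\le\delta^2/8$. Let $q_D$ be the smallest $q\ge0$ with $\Pr(|S_D|>q)\le\delta$. We reject $H_0$ when
$$
T:=\sum_{k=1}^D\big[(z_k-\xi_k^{(1)})^2-(\xi_k^{(2)}-\xi_k^{(3)})^2\big]>q_D .
$$
Under $H_0$ we have $T=S_D$, so the level is at most $\alpha$.

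\medskip\noindent\underline{Summability of the thresholds:} Let $S^*=\sum_{k=D+g+1}^{2D+g}Z_k$, which has the law of $S_D$. If $q_D>0$, then $\Pr(|S_D|\ge q_D)\ge\delta$. Symmetry and mixing give
$$\Pr(S_D\ge q_D,\ S^*\le-q_D)\ge\delta^2/4-\delta^2/8=\delta^2/8.$$
The variable $|S_D|+|S^*|-|S_D+S^*|$ is non-negative, and it is at least $2q_D$ on this event. Hence $\E|S_D+S^*|\le2\E|S_D|-\delta^2q_D/4$, which also holds if $q_D=0$. The sums $S_{2D}$ and $S_D+S^*$ differ in at most $2g$ terms. Therefore
$$
\frac{\delta^2}8\,\frac{q_D}D\le\frac{\E|S_D|}D-\frac{\E|S_{2D}|}{2D}+\frac{4g}D ,
$$
and $\sum_{D\in\mathcal D}q_D/D<\infty$.

\medskip\noindent\underline{The cross term:} We have $T=S_D+2U+\|x\|_D^2$, where $U=\sum_{k=1}^Dx_k\zeta_k$. Let $\mathcal H_n$ be the closed linear span of $(\zeta_k)_{k\ge n}$. The Wold decomposition in reversed time \cite[Chapter XII]{Doob} reads
\begin{equation}\label{wold}
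\zeta_k=\sum_{l\ge0}c_l\eta_{k+l}+\zeta_k^\infty .
\end{equation}
Here the $\eta_n\in\mathcal H_n\ominus\mathcal H_{n+1}$ are orthonormal, $\zeta_k^\infty\in\bigcap_n\mathcal H_n$, and $\sum_lc_l^2\le2$. (If $\mathcal H_n=\mathcal H_{n+1}$, the series is absent and we put $c_l=0$.) Set $\Lambda_n=(\sum_{l<n}|c_l|)^2$. By the Cauchy--Schwarz inequality, $\Lambda_n\le2\sqrt n\sum_{l<n}c_l^2\sqrt{l+1}$. Hence
$$
\sum_{n\in\mathcal D}\frac{\Lambda_n}n\le2\sum_lc_l^2\sqrt{l+1}\sum_{n\in\mathcal D,\,n>l}n^{-1/2}\le7\sum_lc_l^2<\infty .
$$
Take $n=2gD\ge D+g$, and let $\hat U$ be the orthogonal projection of $U$ onto $\mathcal H_{n+1}$. Then $U-\hat U=\sum_{k=1}^Dx_k\sum_{l\le n-k}c_l\eta_{k+l}$, so Young's inequality gives $\E[(U-\hat U)^2]\le\Lambda_n\|x\|_D^2$. The variable $\hat U$ is symmetric and measurable with respect to $(\zeta_k)_{k>n}$. For $u>0$, it follows that
$$
\tfrac12\Pr(U<-u)-\delta^2/8\le\Pr(U<-u,\ \hat U\ge0)\le\Lambda_n\|x\|_D^2/u^2 .
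$$

Define $V(D)=4q_D+32\Lambda_{2gD}/\delta$, so that $\sum_{D\in\mathcal D}V(D)/D<\infty$. If $\|x\|_D^2>V(D)$, the choice $u=\|x\|_D^2/4$ gives $\Pr(U<-u)\le2\delta$. With probability at least $1-3\delta\ge1-\beta$, we then have $T\ge\|x\|_D^2/2-q_D>q_D$. \fin

\subsection{Proof of Proposition \ref{p:gauss}}\label{s:gauss}

We use two classical facts; see \cite[Part A]{Nik}.
\begin{itemize}
\item If $0<\psi\le1$ and $\ln\psi$ is integrable, there is an outer function $G$, analytic and bounded by $1$ in the disc, with $|G|=\psi$ a.e.\ on the circle and $G(0)=\exp\int\ln\psi$. Its Taylor coefficients are real if $\psi$ is invariant under conjugation.
\item For a finite measure $\nu=\nu_{ac}+\nu_s$ on the circle, the closure of the analytic polynomials in $L^2(\nu)$ is the orthogonal sum of their closure in $L^2(\nu_{ac})$ and of $L^2(\nu_s)$.
\end{itemize}

\noindent\underline{The filter:} Let $\lambda=\lambda_D$, and let $G$ correspond to $\psi=(1+f^2/\lambda^2)^{-1/4}$. Then $G(0)=e^{-L(\lambda)/4}$. Using also $u/(1+u)\le\ln(1+u)$, we get
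\begin{equation}\label{G}
\int|1-G|^2\le2-2G(0)\le\frac1{16D},\qquad\int|G|^4f^2\le\lambda^2L(\lambda)\le\frac{\lambda^2}{8D}.
\end{equation}
The Fej\'er means of $G$ converge to $G$ boundedly and almost everywhere. The second fact, applied to the sum of $\mu$ and Lebesgue measure, thus provides polynomials $P_n$ with
$$
\int|P_n-G|^2(1+f)+\int|P_n|^2d\mu_s\le4^{-n}.
$$
Since $\mu$ is invariant under conjugation, we may replace their coefficients $p_{n,l}$ by their real parts. For every $x\in l^2(\mathbb N)$, the limit $\tilde z_k=\lim_n\sum_lp_{n,l}z_{k+l}$ exists almost surely, because the increments are summable in $L^2$. It equals $\tilde x_k+\tilde\xi_k$, where $\tilde\xi$ is centred, stationary and Gaussian with spectral density $|G|^2f$, and $\tilde x_k=\sum_{l\ge0}G_lx_{k+l}$ with $G_l$ the Taylor coefficients of $G$.

\medskip\noindent\underline{The test:} By (\ref{G}), $|\tilde x_k-x_k|^2\le\|x\|^2/(16D)$ for each $k$. Under (\ref{cone}), this gives $\|\tilde x\|_D\ge\|x\|_D-\|x\|/4\ge\|x\|_D/2$. Let $\tilde\Sigma$ be the covariance matrix of $(\tilde\xi_1,\dots,\tilde\xi_D)$. Parseval's identity and (\ref{G}) give $\|\tilde\Sigma\|_F^2\le\lambda^2/8$. The statistic $T=\|\tilde z\|_D^2-\mathrm{tr}\,\tilde\Sigma$ therefore satisfies
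$$
\E[T]=\|\tilde x\|_D^2,\qquad\Var(T)\le2\|\tilde\Sigma\|_F^2+4\|\tilde\Sigma\|_F\|\tilde x\|_D^2\le\lambda^2+2\lambda\|\tilde x\|_D^2 .
$$
Reject $H_0$ when $T>\lambda/\sqrt\alpha$. By the Chebyshev inequality, this test has level $\alpha$. Its type II error probability is at most $\beta$ once $\|\tilde x\|_D^2/\lambda$ exceeds a constant depending on $\alpha$ and $\beta$.

\medskip\noindent\underline{Summability:} If $1\le\lambda<\lambda_D$, then $1/D<8L(\lambda)$. Since $\int_0^\infty\ln(1+u^2/\lambda^2)\,d\lambda=\pi u$ for $u\ge0$, and $\int f\le1$,
$$
\sum_{D\in\mathcal D}\frac{\lambda_D}D=2+\int_1^\infty\sum_{D\in\mathcal D}\frac{\mathbf 1_{\{\lambda<\lambda_D\}}}D\,d\lambda\le2+16\int_0^\infty L(\lambda)\,d\lambda\le2+16\pi .
$$
\fin

\subsection{Proof of Proposition \ref{p:glow}}\label{s:glow}

We may assume $R_D\ne0$. Consider signals supported on $\{1,\dots,2D\}$, so that $(\xi_k)_{k>2D}$ is observed. For $k\le2D$, subtract $\eps\,\E[\xi_k\mid\xi_l,\,l>2D]$ from $y_k$ and divide by $b_k$. The data are then equivalent to the observed tail together with an independent vector of law $\mathcal N(\theta,S)$, where
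$$S_{kl}=\eps^2b_k^{-1}b_l^{-1}(R_{2D})_{kl}.$$
By stationarity, the lower right $D\times D$ block of $R_{2D}$ is $R_D$. Hence $\|S\|_F\ge\eps^2b_D^{-2}\|R_D\|_F$.

Let $d_i$ be the eigenvalues of $S$. In an orthonormal eigenbasis, give $\theta$ the coordinates $\pm r d_i/\|S\|_F$, with independent uniform signs. Then $\|\theta\|=r$, so $\theta\in\Theta_a(r)$ if $r\le a_{2D}^{-1}$. Under $H_0$, the likelihood ratio of the mixture has second moment
$$
\prod_{i:\,d_i>0}\cosh\Big(\frac{r^2d_i}{\|S\|_F^2}\Big)\le\exp\Big(\frac{r^4}{2\|S\|_F^2}\Big).
$$
If $r^2\le c\|S\|_F$ with $c$ small, the total variation distance between the mixture and the null law is thus less than $1-\alpha-\beta$. No $\alpha$-level test can then have type II error probability at most $\beta$ throughout $\Theta_a(r)$. \fin

\subsection{Proof of Proposition \ref{p:ex}}\label{s:ex}

Throughout, $D=2^j$, $I=\{D+1,\dots,2D\}$ and $\gamma=(1-\alpha-\beta)/4$. By (\ref{slow}), $m_j\to0$ and $m_j\gtrsim D^{-1/4}$.

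\medskip\noindent\underline{A reduction:} To prove (b), it suffices to find constants $c_0,C_0>0$ and, for each large $j$, a random sequence $x$ that is independent of $\xi$, is supported on $\{D+1,\dots,4D\}$, and satisfies
\begin{equation}\label{hide}
d_{TV}(\xi+x,\xi)\le2\gamma,\qquad\Pr\big(c_0Dm_j\le\|x\|^2\le C_0Dm_j\big)\ge1-\gamma .
\end{equation}
Here $d_{TV}$ is the total variation distance between the laws. Indeed, an $\alpha$-level test then accepts $H_0$ with probability at least $1-\alpha-2\gamma>\beta+\gamma$ under the mixture. So its type II error probability exceeds $\beta$ at some $x$ obeying the two norm bounds. The corresponding $\theta$ satisfies $\|\theta\|^2\ge c_0\eps^2b_D^{-2}Dm_j$ and $\sum_ka_k^2\theta_k^2\le C_0a_{4D}^2\eps^2b_{4D}^{-2}Dm_j$. This gives (b) with $c=\min(c_0,1/C_0)$.

\subsubsection{The class $\Xi_S$: a branching cascade}

The construction rests on the additivity of continuous-state branching processes \cite{Jirina}. Chains of such processes indexed by scale also occur in hierarchical branching models \cite{DG}.

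\medskip\noindent\underline{Construction:} Let $v_i=c_1m_i^2$, $\tau_i=2^iv_i$ and $\bar v_i=\sum_{l\ge i}v_l$, where $c_1>0$ is chosen so that $\bar v_0\le\min(1/4,\mathcal C/3-1)$. Define a Markov kernel $Q_i$ on $[0,\infty[^{\mathbb Z}$ as follows. Given an input $W$, draw independent Poisson variables $\Pi_k$ with means $W_k/\tau_i$, and output
$$
W^+_k=v_i\sum_{l=0}^{2^i-1}\Pi_{k-l}.
$$
This kernel is \emph{additive}: the output from a sum of two inputs has the law of the sum of two independent outputs.

For a finitely supported sequence $g$, let $(A_ig)_k=2^{-i}\sum_{l=0}^{2^i-1}g_{k+l}$. Then $\langle g,W^+\rangle=\tau_i\langle A_ig,\Pi\rangle$. Given $W$, this variable has mean $\langle A_ig,W\rangle$ and variance $\tau_i\langle(A_ig)^2,W\rangle$, and
\begin{equation}\label{lap}
\E\big[e^{\langle g,W^+\rangle}\mid W\big]=e^{\langle\Phi_ig,W\rangle},\qquad\Phi_ig=(e^{\tau_iA_ig}-1)/\tau_i .
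\end{equation}

Start from $X^{(n)}\equiv1$, and obtain $X^{(i)}$ from $X^{(i+1)}$ through $Q_i$ for $i=n-1,\dots,0$. All these sequences are stationary with mean $1$. The $A_i$ are commuting contractions of $l^2$, so the conditional variance formula gives
\begin{equation}\label{var}
\Var\langle g,X^{(i)}\rangle\le\sum_{l\ge i}\tau_l\|A_lg\|^2,\qquad\text{and in particular}\qquad\Var(X^{(i)}_k)\le\bar v_i .
\end{equation}
By tightness and a diagonal argument, the law of each $X^{(i)}$ converges weakly, in the product topology, along a common subsequence $n\to\infty$. Each output coordinate of $Q_i$ involves finitely many Poisson variables, so $Q_i$ is weakly continuous. The limits, still denoted by $X^{(i)}$, are therefore linked by the same kernels. They are stationary, have mean $1$ by uniform integrability, and satisfy (\ref{var}) by Fatou's lemma.

Put $X=X^{(0)}$ and
$$\xi_k=\sqrt{X_k}\,\eta_k,$$
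where the $\eta_k$ are independent standard Gaussian variables, independent of $X$. This is a stationary martingale difference sequence with unit variance, and $\E[\xi_k^4]\le3(1+\bar v_0)\le\mathcal C$.

\medskip\noindent\underline{Tails and ergodicity:} If $g\ge0$ and $\|g\|_1\le2$, then $\tau_iA_ig\le2v_i\le1$. Since $e^u-1\le u+u^2$ on $[0,1]$, we get $\|\Phi_ig\|_1\le\|g\|_1+4v_i$. Starting from $g=\mathbf 1_{\{k\}}$, all iterates thus have $l^1$ norm at most $2$. By (\ref{lap}), $\E[e^{X_k}]\le e^2$ for each finite starting level, and hence in the limit. Thus $\E[e^{\pm\sqrt2\xi_k}]=\E[e^{X_k}]\le e^2$.

If $g\le0$, then $g^{[n]}:=\Phi_{n-1}\cdots\Phi_0g\le0$ and $\|g^{[n]}\|_1\le\|g\|_1$. By (\ref{lap}) and (\ref{var}),
$$
\big|\E[e^{\langle g,X\rangle}]-e^{-\|g^{[n]}\|_1}\big|\le\|g\|_1\sqrt{\bar v_n}.
$$
If the supports of $g,h\le0$ are more than $2^n$ apart, then $(g+h)^{[n]}=g^{[n]}+h^{[n]}$. Hence the covariance of $e^{\langle g,X\rangle}$ and $e^{\langle h,X\rangle}$ tends to zero as $h$ is shifted to infinity. Such variables span a dense subspace of $L^2(\sigma(X))$, so $X$ is mixing in the sense of ergodic theory. So is the pair $(X,\eta)$, and $\xi$ is ergodic.

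\medskip\noindent\underline{Proof of (a):} Let $g=\mathbf 1_{\{1,\dots,D\}}-\mathbf 1_I$. For $i\le j$ we have $\|A_ig\|^2\le2D$. For $i>j$, the sequence $A_ig$ has at most $4D$ non-zero entries, each of modulus at most $D2^{-i}$. The noise is uncorrelated, so (\ref{var}) and (\ref{slow}) give
$$
\sigma_D^2=\Var\langle g,X\rangle+4D\,\E[X_0^2]+2D\le4D^2\sum_i2^{-|i-j|}v_i+7D\lesssim D^2m_j^2 .
$$
Proposition \ref{p:stat} yields (a).

\medskip\noindent\underline{Proof of (b):} Let $\delta=\gamma\sqrt{v_j}$. Independently of $(X,\eta)$, apply $Q_j,\dots,Q_0$ successively to the input $\delta\mathbf 1_I$, and call the result $H$. It is supported on $\{D+1,\dots,4D\}$. Put $x_k=\sqrt{H_k}\,\tilde\eta_k$, with new independent standard Gaussian variables $\tilde\eta_k$.

The kernel $Q_i$ turns a total mass $M$ into $\tau_i$ times a Poisson variable with mean $M/\tau_i$. Hence $\sum_kH_k$ has mean $D\delta$ and variance $D\delta\sum_{i\le j}\tau_i\lesssim D^2\delta v_j$. By additivity, $H$ is stochastically dominated by the cascade started from the constant $1$, so $\E[H_k^2]\le2$. Therefore $\E\|x\|^2=D\delta\sim Dm_j$, and
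$$
\frac{\Var(\|x\|^2)}{(D\delta)^2}=\frac{\Var(\sum_kH_k)+2\sum_k\E[H_k^2]}{(D\delta)^2}\lesssim\frac{v_j}\delta+\frac1{D\delta^2}\lesssim m_j+D^{-1/2}\to0 .
$$
This proves the second part of (\ref{hide}).

For the first part, note that $\xi+x$ has the law of $(\sqrt{X_k+H_k}\,\eta_k)_k$. Let $W=X^{(j+1)}$. By additivity, $\xi$ and $\xi+x$ are produced by one and the same random mechanism from the inputs $W$ and $W+\delta\mathbf 1_I$. It is thus enough to compare the two Poisson arrays drawn in the step $Q_j$. Poisson laws with means $u$ and $u'$ have Hellinger affinity $\exp\{-(\sqrt u-\sqrt{u'})^2/2\}$. Given $W$, the squared total variation distance between the arrays is therefore at most
$$
\frac1{\tau_j}\sum_{k\in I}\big(\sqrt{W_k+\delta}-\sqrt{W_k}\big)^2 .
$$
If $\min_{k\in I}W_k\ge1/4$, this is at most $D\delta^2/\tau_j=\gamma^2$.

It remains to control the minimum. Let $\Pi$ be the array drawn in the step $Q_{j+1}$. For every $k\in I$, the window $\{k-2D+1,\dots,k\}$ contains $\{1,\dots,D\}$. Hence
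$$\min_{k\in I}W_k\ge v_{j+1}\sum_{l=1}^D\Pi_l.$$
The right-hand side has mean $1/2$ and variance at most $v_{j+1}/2+\bar v_{j+2}/4\le\bar v_{j+1}$. By the Chebyshev inequality, $d_{TV}(\xi+x,\xi)\le\gamma+16\bar v_{j+1}$, which is at most $2\gamma$ for large $j$.

\subsubsection{The class $\Xi_M$: rare long pulses}

We use a signed version of the infinite-server queue, a familiar model of long memory \cite{Cox}.

\medskip\noindent\underline{Construction:} Let $\ell_i=\lceil2^im_i\rceil$, so that $\ell_i\le2^i$ and $\ell_i\sim2^im_i$. A pulse of type $i$ starting at $n\in\mathbb Z$ is a sequence $\pm\mathbf 1_{\{n,\dots,n+\ell_i-1\}}$. For each type, starting point and sign, draw independently a Poisson number of pulses with mean $B2^{-i}$. The number of pulses covering a given point is Poisson with mean $\nu=2B\sum_i2^{-i}\ell_i<\infty$. Let $\xi$ be the sum of all pulses, divided by $\sqrt\nu$. It is stationary and centred, has unit variance, and $\E[\xi_k^4]=3+1/\nu$. Choose $B$ so that $1/\nu\le\min(1,\mathcal C-3)$.

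If the pulses covering both $0$ and $n$ are deleted, the coordinates $k\le0$ become independent of the coordinates $k\ge n$. The probability that there is such a pulse is at most $2B\sum_i2^{-i}(\ell_i-n)_+$, which tends to zero. Since $\chi(n)$ is at most three times this probability, $\xi\in\Xi_M$.

\medskip\noindent\underline{Proof of (a):} The probability that a pulse of type $i>j+h$ meets $\{1,\dots,D\}$ is at most
$$2B\sum_{i>j+h}2^{-i}(D+\ell_i)\le2B\,2^{-h}+2B\sum_{i>h}2^{-i}\ell_i.$$
Fix $h$ so that this is at most $\min(\alpha,\beta)/2$. Let $\bar\xi$ be $\xi$ with all pulses of type $i>j+h$ removed. Its covariances satisfy $0\le\bar\rho_n\le1$, and the cumulant formula for Poisson sums gives
$$
\sum_{n\in\mathbb Z}\bar\rho_n=\frac{2B}\nu\sum_{i\le j+h}2^{-i}\ell_i^2\lesssim Dm_j^2,\qquad\Cov(\bar\xi_0^2,\bar\xi_n^2)=2\bar\rho_n^2+\frac{\bar\rho_n}\nu\le3\bar\rho_n .
$$
Thus $\|x+\bar\xi\|_D^2-D\bar\rho_0$ has mean $\|x\|_D^2$ and variance $\lesssim D^2m_j^2+Dm_j^2\|x\|_D^2$. Reject $H_0$ when $\|z\|_D^2-D\bar\rho_0$ exceeds a large multiple of $Dm_j$. With $\bar\xi$ in place of $\xi$, the Chebyshev inequality bounds the two error probabilities by $\alpha/2$ and $\beta/2$, provided $\|x\|_D^2/(Dm_j)$ is large enough. Returning to $\xi$ adds at most $\min(\alpha,\beta)/2$ to each.

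\medskip\noindent\underline{Proof of (b):} Now fix $h$ with $(B2^h)^{-1/2}\le2\gamma$, and let $j\ge h$. Let $\sqrt\nu\,x$ be one positive pulse of type $j-h$, with a starting point uniform on $I$. Then $x$ is supported on $\{D+1,\dots,3D\}$, and $\|x\|^2=\ell_{j-h}/\nu\sim Dm_j$. In the noise, the number $M$ of positive pulses of this type starting in $I$ is Poisson with mean $B2^h$. The law of the configuration with the extra pulse has density $M/\E[M]$ with respect to the original law. Hence
$$d_{TV}(\xi+x,\xi)\le\E\big|M/\E[M]-1\big|\le(B2^h)^{-1/2},$$
and (\ref{hide}) holds.

\subsubsection{The class $\Xi_G$: superposed moving averages}\label{s:exG}

Let $\bar m=\sum_im_i$. With independent standard Gaussian variables $\eta_{i,n}$, set
$$
\xi_k=\sum_{i\ge0}\Big(\frac{m_i}{\bar m2^i}\Big)^{1/2}\sum_{l=0}^{2^i-1}\eta_{i,k+l}.
$$
Then $\xi\in\Xi_G$ and $f=\bar m^{-1}\sum_im_iF_{2^i}$. Here $F_n$ is the Fej\'er kernel, which at the angle $u\in[-\pi,\pi]$ is at most $\min\{n,\pi^2/(nu^2)\}$.

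\medskip\noindent\underline{Proof of (a):} For $\pi2^{-i-1}<|u|\le\pi2^{-i}$, we obtain $f\lesssim2^i\sum_n2^{-|n-i|}m_n\lesssim2^im_i$. By (\ref{slow}), there is thus a constant $C$ such that, for all $B\ge1$ and all $j$,
$$
D\,L(BDm_j)\le\sum_{n\in\mathbb Z}2^{-n}\ln\big(1+CB^{-2}4^n2^{|n|/2}\big).
$$
The series converges, and its sum tends to zero as $B\to\infty$. Hence $\lambda_D\lesssim Dm_j$, and Proposition \ref{p:gauss} applies.

\medskip\noindent\underline{Proof of (b):} The variables $\eta_{j,1},\dots,\eta_{j,D}$ are independent of $(\xi_k)_{k>D}$. For $1\le n\le D$, the coefficient of $\eta_{j,n}$ in $D^{-1/2}\sum_{k=1}^D\xi_k$ is $(m_j/\bar m)^{1/2}n/D$. Therefore
$$
\|R_D\|_F\ge\Var\Big(D^{-1/2}\sum_{k=1}^D\xi_k\ \Big|\ (\xi_k)_{k>D}\Big)\ge\frac{m_j}{\bar m}\sum_{n=1}^D\frac{n^2}{D^2}\ge\frac{Dm_j}{3\bar m}.
$$
Proposition \ref{p:glow} now gives (b). \fin

\subsection{Proof of Theorem \ref{t:main}}\label{s:main}

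\noindent\underline{Part (i):} Let $V$ be given by Proposition \ref{p:stat}, \ref{p:mix} or \ref{p:gauss}, and put $m_j=2^{-j}V(2^j)$. Then $\sum_jm_j^p<\infty$, with a uniform bound in the cases of $\Xi_S$ and $\Xi_G$.

In the ordinary-smooth case, $\tilde r_\eps^2=N^{-2s}\omega_\xi(N)^{2s/\kappa}$. By (\ref{up}), there is $C\ge a_1^{-2}$, depending only on $a$ and $b$, such that
$$
\tilde r_\eps^2\le C\,2^{-2sj}\max\{1,(2^j/N)^\kappa m_j\}\qquad\text{for all }j\ge0 .
$$
If $\tilde r_\eps>0$, let $j$ be the first index with $C2^{-2sj}<\tilde r_\eps^2$; note that $j\ge1$. The last display forces $N<N_j:=2^jm_j^{1/\kappa}$. The minimality of $j$ gives $\omega_\xi(N)\lesssim(N/2^j)^\kappa=m_j(N/N_j)^\kappa$. In all cases, then,
$$
\omega_\xi(N)^p\lesssim\sum_{j:\,N_j>N}m_j^p\,(N/N_j)^{\kappa p}.
$$
The right-hand side tends to zero by dominated convergence. Its integral against $dN/N$ is at most $\sum_jm_j^p/(\kappa p)$.

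In the super-smooth case, let $j(N)$ be the first $j\ge0$ with $2^j\ge2N/s$. Then $2^{j(N)}\sim N$, and (\ref{up}) gives
\begin{equation}\label{ss}
\omega_\xi(N)\lesssim e^{-2N}+m_{j(N)}.
\end{equation}
The level sets of $j(\cdot)$ have bounded measure under $dN/N$, and both claims follow.

\medskip\noindent\underline{Part (ii):} Necessity follows from (i). For sufficiency, set $m_j=w(2^j)$, which defines an $l^p$ sequence. It is non-increasing and $m_j\lesssim m_{2j}$. Hence, for some $B>0$ and all $i\le j$,
$$m_i/m_j\lesssim\big((j+1)/(i+1)\big)^B\le(1+j-i)^B.$$
So (\ref{slow}) holds, and $1/w(N)\lesssim(1+\ln N)^B$. Let $\xi$ be given by Proposition \ref{p:ex}.

In the ordinary-smooth case, put $D_*=Nw(N)^{-1/\kappa}$. If $D=2^j$ is within a fixed factor of $D_*$, then $N\le D\le N^2$ for large $N$. Thus $m_j\sim w(N)$ and
$$\eps^2D^{2t+1}m_j\sim D^{-2s}(D/D_*)^\kappa,$$
with constants that do not depend on that factor. Property (a) and (\ref{up}) give $\tilde r_\eps^2\lesssim D_*^{-2s}$. When $D/D_*$ lies in $]c'/2,c']$ for a small enough constant $c'$, the condition in (b) holds, and $\tilde r_\eps^2\gtrsim D_*^{-2s}$. Since $D_*^{-2s}=(\eps^2w(N))^{2s/\kappa}$, we have $\omega_\xi\sim w$.

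In the super-smooth case, $m_j\sim w(N)$ whenever $2^j\sim N$. Property (a) and (\ref{ss}) thus give $\omega_\xi\lesssim w$. Next, take $D=2^j\in\,]N/(16s),N/(8s)]$. Then $a_{4D}^{-2}\gtrsim e^{-N}=\eps$, so the condition in (b) holds for large $N$. This gives $\omega_\xi\gtrsim w$. \fin

\subsection{Proof of Theorem \ref{t:cl}}\label{s:cl}

If $\int f^2<\infty$, then $L(\lambda)\le\lambda^{-2}\int f^2$, so $\lambda_D\lesssim\sqrt D$. Proposition \ref{p:gauss} and (\ref{up}), with $D\sim\eps^{-4/(4s+4t+1)}$, give the upper bound.

For the lower bounds, apply the decomposition (\ref{wold}) to $\xi$ itself. Since $\xi$ is non-deterministic, its moving average part has spectral density $f$ \cite[Chapter XII]{Doob}. The Fourier coefficients of $f$ are thus $\hat f(\pm h)=\sum_lc_lc_{l+h}$ for $h\ge0$. For Gaussian variables, conditioning is orthogonal projection, so
$$
(R_D)_{k,k+h}=\sum_{l=0}^{D-k-h}c_lc_{l+h},\qquad1\le k\le D-h .
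$$
For fixed $h$, this tends to $\hat f(h)$ as $D-k\to\infty$. Summing along each diagonal and using Fatou's lemma,
$$
\liminf_{D\to\infty}\frac{\|R_D\|_F^2}D\ge\sum_{h\in\mathbb Z}\hat f(h)^2=\int f^2\in\,]0,\infty].
$$
Fix $B>0$ with $B^2<\int f^2$, and apply Proposition \ref{p:glow} with $D=\lceil(B\eps^2)^{-2/(4s+4t+1)}\rceil$. For small $\eps$, we get
$$\tilde r_\eps^2(\xi)\ge c\,(B\eps^2)^{4s/(4s+4t+1)},$$
where $c>0$ does not depend on $B$. This proves both lower bounds, since $B$ is arbitrary when $\int f^2=\infty$.

Finally, let $\xi\in\Xi_G\cap\Xi_M$. By the theorems of Kolmogorov--Rozanov and Helson--Sarason (see \cite[Theorem 7.1]{Bradley}), $f=|P|^2e^{u+\tilde v}$. Here $P$ is a non-zero polynomial, $u$ and $v$ are real continuous functions, and $\tilde v$ is the conjugate function of $v$. As $v$ is continuous, $e^{q|\tilde v|}$ is integrable for every $q>0$ \cite[Chapter VII]{Zyg}. Hence $\ln f$ and $f^2$ are both integrable. \fin

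\end{document}
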